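\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}

\title{Sharp limits on the bias of the first projection pursuit principal component at the Cauchy model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cauchy principal component analysis (PCA), like other projection pursuit methods, scores each projection of the data and returns the direction with the highest score. We ask how much robustness can be gained by changing the score. At a $p$-variate Cauchy distribution with leading scatter eigenvalues $\lambda_1>\lambda_2$, let $B^*$ be the minimax angular bias under $\epsilon$-contamination with a finite logarithmic moment. The minimum is over all functions of the projected distribution, with no regularity assumed. We prove that
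\[
\sin^2B^*=\min\Big\{1,\ (2\epsilon-\epsilon^2)\frac{\lambda_1}{\lambda_1-\lambda_2}\Big\}
\]
for every $\epsilon$ when $p\le4$, and that this formula holds to first order as $\epsilon\to0$ in every fixed dimension. It is exact in every dimension for monotone scores, which include all those obtained from symmetric unimodal likelihoods. The lower bound comes from explicit outliers that make every projection in a cone exactly Cauchy, with the wrong scatter matrix. As $\epsilon\to0$ at this model, no score improves on Cauchy PCA by more than a factor $\sqrt2$, and Student likelihoods with few degrees of freedom come arbitrarily close to the optimum. For any fixed number of components at a normal scale mixture with an eigenvalue gap, the best attainable bias has order $\sqrt\epsilon$, whereas unrestricted estimators attain order $\epsilon$.
\end{abstract}

\section{Introduction}

A small proportion of outliers can move the classical principal directions of a data set by any amount. A common remedy keeps the definition of the leading direction as the one with the most dispersed projection, and replaces the variance by a less sensitive \emph{projection index}. Fayomi, Pantazis, Tsagris and Wood (2022) obtain such an index by fitting a Cauchy distribution to each projection. They support the resulting Cauchy PCA by showing that its influence function stays bounded as an outlier moves out along a ray not orthogonal to the leading direction. They also observe that any other likelihood, or any other function of the projected data, could be used in its place. This paper determines how much such a replacement can achieve.

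We measure robustness by the maximum bias, the largest angle through which a fraction $\epsilon$ of outliers can turn the population version of the estimator. Our main tool is an example. Suppose that the clean data are multivariate Cauchy, and consider a direction whose scale is at least $1-\epsilon$ times that of the leading direction. A comparison of two Cauchy densities shows that outliers can give this one projection the distribution of the clean leading component. We show that, in the plane, a \emph{single} distribution of outliers does so for \emph{all} such directions at once. No index can then tell them apart. Logarithmic indices approach the resulting lower bound, so it is the minimax bias. The construction remains exact up to dimension four, and a variant gives the sharp first-order constant in every dimension.

Section 2 sets out the model. Section 3 contains the constructions, the minimax result (Theorem \ref{main}) and a bound for several components, which also covers normal data. Section 4 evaluates the minimax bias numerically, and Section 5 concludes. The longer proofs are in the Appendix.

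\subsection{Literature review on bias-robust PCA}

Robust PCA by projection pursuit was developed by Li and Chen (1985). Croux and Ruiz-Gazen (2005) derived its influence functions for smooth robust scales. The likelihood interpretation of the classical index is due to Bolton and Krzanowski (1999).

Minimax bias theory began with Huber (1964). The two results closest to ours are those of Zamar (1992) and of Yohai and Zamar (1993). Zamar found the most bias-robust M-estimate of orthogonal regression, that is, of the direction of \emph{least} dispersion. Yohai and Zamar found the minimax bias among residual admissible regression estimates, a class defined by a stochastic ordering condition. In both settings a criterion is minimized, and the worst outliers are fitted exactly by the wrong parameter. Here a criterion is maximized, it need not respect any ordering, and the outliers have to control a continuum of projections. We know of no earlier determination of the minimax bias of a principal direction over all indices.

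He and Simpson (1993) gave lower bounds valid for all estimators. Such bounds cannot detect the effect studied here, because Chen, Gao and Ren (2018) estimate a scatter matrix, and hence its separated eigenspaces, with contamination error of order $\epsilon$.

Several classical ideas enter the proofs. Without moment conditions, the projections in a cone do not determine a distribution (B\'elisle, Mass\'e and Ransford, 1997) or its symmetries (Fraiman, Moreno and Ransford, 2021). Our constructions measure the mass of outliers needed to exploit this. Lemma \ref{ratio}(a) is a form of the invariance of the Cauchy law under Boole's transformation (Pitman and Williams, 1967). Lemma \ref{loglemma} is modelled on the method of Mhaskar and Saff (1985) for locating the maximum of a weighted polynomial. Lemma \ref{odd} uses the interpolation formula behind Bernstein's inequality (Boas, 1954).

\section{Preliminaries on projection pursuit PCA}

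Throughout, the clean distribution $F$ is a \emph{normal scale mixture}. It is the law of $X=S\Sigma^{1/2}Z$, where $Z\sim N_p(0,I)$, $p\ge2$, and $S>0$ is independent of $Z$ with $\E|\log S|<\infty$. We choose coordinates and units so that
\[
\Sigma=\diag(\lambda_1,\dots,\lambda_p),\qquad 1=\lambda_1\ge\dots\ge\lambda_p>0,
\]
and write $\gamma_k=1-\lambda_{k+1}/\lambda_k$ and $\gamma=\gamma_1$. Then $v^TX$ has the law of $\sigma(v)Y$, where $\sigma(v)^2=v^T\Sigma v$ and $Y=SZ_1$.

Taking $S=1/|Z_0|$, with $Z_0$ standard normal, gives the multivariate Cauchy distribution. We call $F$ a \emph{Cauchy scale mixture} if $S=S_0/|Z_0|$, with $S_0>0$ independent of $Z_0$ and $\E|\log S_0|<\infty$.

\subsection{Maximum bias}

For $0<\epsilon<1$ let
\[
\V_\epsilon=\Big\{(1-\epsilon)F+\epsilon H:\ H\text{ a probability measure},\ \int\log(1+|x|)\,dH(x)<\infty\Big\}.
\]
The moment condition is the one needed for the Cauchy log-likelihood to be finite. These sets increase with $\epsilon$.

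Let $U$ be a $p\times k$ matrix with orthonormal columns, where $k<p$ and $\gamma_k>0$. Write $G_U$ for the law of $U^TX$ when $X\sim G$. Write $\angle(U)$ for the largest principal angle between the span of $U$ and $E_k=\operatorname{span}(e_1,\dots,e_k)$. For a unit vector, $\angle(u)=\arccos|u_1|$.

An \emph{index} is any map $\Phi$ from distributions on $\R^k$ to a totally ordered set. It may depend on $\epsilon$ and on $F$. We define
\[
B_k(\Phi,\epsilon)=\sup\{\angle(U):\ G\in\V_\epsilon,\ U\text{ maximizes }\Phi(G_U)\},
\qquad B_k^*(\epsilon)=\inf_\Phi B_k(\Phi,\epsilon).
\]
If some $G\in\V_\epsilon$ has no maximizer, we put $B_k(\Phi,\epsilon)=\pi/2$. The subscript is omitted when $k=1$.

\begin{remark}\label{linear}
The projections do contain enough information for a bias of order $\epsilon$. For $\epsilon<1/2$, let $a_-$ and $a_+$ be the quantiles of $|Y|$ at levels $(1-2\epsilon)/(2-2\epsilon)$ and $1/(2-2\epsilon)$. Then $a_+/a_-=1+O(\epsilon)$, and every $G\in\V_\epsilon$ satisfies
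\begin{equation}\label{median}
a_-\sigma(v)\le\med_G|v^TX|\le a_+\sigma(v)\qquad(v\in\R^p).
\end{equation}
Any positive definite matrix that satisfies \eqref{median} in place of $\Sigma$ is within $O(\epsilon)$ of $\Sigma$ in operator norm. Its leading $k$-dimensional eigenspace is therefore within $O(\epsilon)$ of $E_k$. This is essentially the argument of Chen, Gao and Ren (2018). Our lower bounds measure the cost of scoring each projection separately.
\end{remark}

\subsection{Likelihood indices and monotone indices}

The Student likelihood with $\nu>0$ degrees of freedom gives the index
\[
\Phi_\nu(P)=\inf_{\mu\in\R,\,s>0}\int\varrho(y;\mu,s)\,dP(y),\qquad
\varrho(y;\mu,s)=\frac{1+\nu}2\log\{s^2+(y-\mu)^2\}-\nu\log s .
\]
Maximizing $\Phi_1$ is Cauchy PCA. None of these indices requires the centre or the scale to be known. We also use the logarithmic indices
\[
\Psi_\eta(P)=\frac12\int\log(\eta^2+y^2)\,dP(y),\qquad\eta>0,
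\]
which take the centre as known.

We call an index \emph{monotone} if $\Phi(P)\le\Phi(F_{e_1})$ whenever $P$ is symmetric and $P(|y|>t)\le F_{e_1}(|y|>t)$ for all $t$. The indices $\Psi_\eta$ and the median absolute deviation are monotone. So is the negative maximized log-likelihood of any location-scale family with a symmetric unimodal density. Indeed, $F_{e_1}$ is symmetric and unimodal, so its best location is zero, and at location zero $P$ has at least as high a likelihood for every scale.

\section{The minimax bias}

In Sections 3.1 and 3.2 we take $k=1$ and $\gamma>0$, and define $\theta_\epsilon\in(0,\pi/2]$ by
\[
\sin^2\theta_\epsilon=\min\{1,(2\epsilon-\epsilon^2)/\gamma\}.
\]

\subsection{Outliers that imitate a clean Cauchy distribution}

Given a matrix $\Sigma'$, let $F'$ be the law of $S\Sigma'^{1/2}Z$. The next two propositions construct contaminations of $F$ whose projections near $e_1$ are those of $F'$.

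\begin{proposition}\label{exact}
Let $F$ be a Cauchy scale mixture and $p\le4$. Obtain $\Sigma'$ from $\Sigma$ by replacing $\lambda_2$ by $\lambda'>\lambda_2$. If $\tau>0$ and
\begin{equation}\label{budget}
\frac{1+\lambda_2\tau^2}{1+\lambda'\tau^2}\ge(1-\epsilon)^2,
\end{equation}
then there is a centrally symmetric $G\in\V_\epsilon$ such that $G_u=F'_u$ whenever $|u_2|\le\tau|u_1|$.
\end{proposition}

At the Cauchy distribution, \eqref{budget} is already necessary for the single direction proportional to $e_1+\tau e_2$, as one sees by comparing the projected densities at zero. Thus matching all the other directions costs nothing more.

\begin{proposition}\label{asym}
Let $F$ be a Cauchy scale mixture in any dimension. Let $\Sigma'=\Sigma+\diag(0,D)$, where $D$ is positive definite of order $p-1$, and let $0<c<2/\tr D$. For all sufficiently small $\epsilon$ there is a $G\in\V_\epsilon$ such that $G_u=F'_u$ whenever $\tan^2\angle(u)\le c\epsilon$.
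\end{proposition}

The proofs are in Appendices A1 and A2.

\begin{corollary}\label{lower}
Let $F$ be a Cauchy scale mixture.
\begin{enumerate}
\item[(a)] If $p\le4$, then $B(\Phi,\epsilon)\ge\theta_\epsilon$ for every index.
\item[(b)] For every $p$, $\liminf_{\epsilon\to0}\epsilon^{-1}\sin^2B^*(\epsilon)\ge2/\gamma$.
\item[(c)] For every $p$, $B(\Phi,\epsilon)\ge\theta_\epsilon$ for every monotone index.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Fix $0<\theta<\theta_\epsilon$, and take $\lambda'=1$ and $\tau=\tan\theta$. The left side of \eqref{budget} is $1-\gamma\sin^2\theta>(1-\epsilon)^2$, so Proposition \ref{exact} provides $G$. Suppose that $u$ is a maximizer with $\angle(u)<\theta$. Rotating $u$ in the $(e_1,e_2)$ plane preserves $u^T\Sigma'u$ and eventually makes $u_1$ vanish. On the way we meet a vector $u'$ with $\angle(u')=\theta$. Since $G_{u'}=G_u$, it is also a maximizer. Now let $\theta\uparrow\theta_\epsilon$.

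(b) Given $0<c<2/\gamma$, apply Proposition \ref{asym} with $D=\diag(\gamma,\eta,\dots,\eta)$ and $\eta$ small. The first two diagonal entries of $\Sigma'$ are equal, so the same argument applies with $\tan^2\theta=c\epsilon$. The distribution $G$ does not depend on the index.

(c) Take the outlier distribution $H$ used in (a) for the first two coordinates, and set its other coordinates to zero. Let $G=(1-\epsilon)F+\epsilon H$. Then $G_w=F_{e_1}$ for every unit $w$ in the $(e_1,e_2)$ plane with $\angle(w)\le\theta$.

Suppose that $u$ is a maximizer with $\angle(u)<\theta$, and let $w$ be its normalized projection onto that plane. We have $\angle(w)\le\angle(u)$ and $\sigma(u)\le\sigma(w)$, and $|u^Tx|\le|w^Tx|$ on the support of $H$. Hence $G_u$ is symmetric with tails no larger than those of $G_w=F_{e_1}$. Monotonicity gives $\Phi(G_u)\le\Phi(F_{e_1})$, so $e_1\cos\theta+e_2\sin\theta$ is also a maximizer.
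\end{proof}

This proof uses ties, as it must for a completely arbitrary index. For an index that prefers the larger of two clean scales, the bounds in (a) and (b) do not depend on ties.

\begin{corollary}\label{strict}
Let $F$ be a Cauchy scale mixture, and suppose that $\Phi$, evaluated at the law of $sY$, increases strictly with $s>0$. Assume either that $p\le4$ and $0<\theta<\theta_\epsilon$, or that $\tan^2\theta=c\epsilon$ with $0<c<2/\gamma$ fixed and $\epsilon$ sufficiently small. Then for some $G\in\V_\epsilon$ the function $u\mapsto\Phi(G_u)$ has no local maximum with $\angle(u)<\theta$.
\end{corollary}

\begin{proof}
Use Proposition \ref{exact} with $\lambda'=1+\eta$, or Proposition \ref{asym} with $D=\diag(\gamma+\eta,\eta,\dots,\eta)$, for a small $\eta>0$. Where $\angle(u)<\theta$, the objective is a strictly increasing function of $u^T\Sigma'u$. The only local maxima of this quadratic form on the sphere are $\pm e_2$.
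\end{proof}

\subsection{Sharpness of the lower bound}

\begin{proposition}\label{upper}
Let $F$ be any normal scale mixture, in any dimension.
\begin{enumerate}
\item[(a)] For every $\epsilon\in(0,1)$, $\limsup_{\eta\to0}B(\Psi_\eta,\epsilon)\le\theta_\epsilon$.
\item[(b)] For every $\nu>0$, $\limsup_{\epsilon\to0}\epsilon^{-1}\sin^2B(\Phi_\nu,\epsilon)\le2(1+\nu)/\gamma$.
\end{enumerate}
\end{proposition}

The proof is in Appendix A3. Together with Corollary \ref{lower}, it gives our main result.

\begin{theorem}\label{main}
Let $F$ be a multivariate Cauchy distribution, or a Cauchy scale mixture, with $\lambda_1>\lambda_2$.
\begin{enumerate}
\item[(a)] If $p\le4$, then $B^*(\epsilon)=\theta_\epsilon$ for all $\epsilon\in(0,1)$.
\item[(b)] In every dimension, $B^*(\epsilon)\sim\sqrt{2\epsilon/\gamma}$ as $\epsilon\to0$ with $F$ fixed.
\item[(c)] In every dimension and for all $\epsilon\in(0,1)$, the infimum of $B(\Phi,\epsilon)$ over monotone indices is $\theta_\epsilon$.
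\item[(d)] In every dimension, $\limsup_{\epsilon\to0}B(\Phi_\nu,\epsilon)/B^*(\epsilon)\le\sqrt{1+\nu}$. For Cauchy PCA this bound is $\sqrt2$.
\end{enumerate}
\end{theorem}

Proposition \ref{upper} holds for all normal scale mixtures. The Cauchy distribution is therefore least favourable among them, exactly when $p\le4$ and to first order in every dimension.

\subsection{Several principal components}

Fayomi et al.\ (2022) describe two ways of finding $k$ components. The simultaneous approach uses a $k$-variate likelihood, and so is given by an index. The sequential approach applies a one-dimensional index $\Phi$ in successive orthogonal complements. It is covered by the index $(\Phi(G_{u_1}),\dots,\Phi(G_{u_k}))$ with the lexicographic order. If $u\mapsto\Phi(G_u)$ is upper semicontinuous, as it is for $\Phi_\nu$, this index has a maximizer, and every maximizer is a sequential solution. Neither approach escapes the square root, even for normal data.

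\begin{proposition}\label{several}
Let $F$ be any normal scale mixture, $1\le k<p$ and $\gamma_k>0$. For all $\epsilon\in(0,1)$,
\[
\sin^2B_k^*(\epsilon)\ge\frac{\epsilon}{2\epsilon+14\sqrt k\,\gamma_k}.
\]
For $\epsilon<1/2$ we also have $\gamma_k\sin^2B_k^*(\epsilon)\le1-(a_-/a_+)^{2k}$, with $a_\pm$ as in Remark \ref{linear}. Hence $B_k^*(\epsilon)$ has exact order $\sqrt\epsilon$ as $\epsilon\to0$, with constants that do not depend on $p$.
\end{proposition}

The proof, in Appendix A4, uses a different construction. The outliers make all projections near $E_k$ invariant under reflection in a tilted hyperplane.

\section{Numerical results}

Table \ref{tab} evaluates $\theta_\epsilon$ for a bivariate Cauchy distribution. For comparison it shows the maximum bias of the leading eigenvector of the spatial sign covariance matrix (Locantore et al., 1999), with known centre.

In complex notation, the angle of that eigenvector is half the argument of $\E_Ge^{2i\arg X}$. Under $F$ this expectation is $r=(1-\sqrt{\lambda_2})/(1+\sqrt{\lambda_2})$. Under $\V_\epsilon$ it ranges over the disc with centre $(1-\epsilon)r$ and radius $\epsilon$. The maximum bias is therefore $\frac12\arcsin\{\epsilon/((1-\epsilon)r)\}$ when $\epsilon<(1-\epsilon)r$.

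\begin{table}[ht]
\centering
\caption{Maximum bias in degrees at a bivariate Cauchy distribution.}\label{tab}
\begin{tabular}{ll|rrrr}
\hline
$\lambda_2/\lambda_1$&Method&$\epsilon=0.01$&$0.02$&$0.05$&$0.10$\\ \hline
0.2&Minimax over all indices&9.1&12.9&20.4&29.2\\
&Spatial signs&0.8&1.5&4.0&8.5\\ \hline
0.5&Minimax over all indices&11.5&16.3&26.2&38.1\\
&Spatial signs&1.7&3.4&8.9&20.2\\ \hline
\end{tabular}
\end{table}

With $2\%$ of outliers and $\lambda_1=2\lambda_2$, every index has maximum bias above $16^\circ$. This is nearly five times the maximum bias of spatial signs.

\section{Conclusion}

At the Cauchy model and for small contamination, changing the index can reduce the maximum bias of Cauchy PCA by a factor of at most $\sqrt2+o(1)$. Lowering the degrees of freedom of the likelihood comes arbitrarily close to the best first-order constant. A bias of smaller order than $\sqrt\epsilon$ requires an estimator that does more than score each projection separately.

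Our results concern population functionals. We have not determined the exact minimax bias at fixed $\epsilon$ over non-monotone indices when $p\ge5$, the sharp constant at the normal model, or the sharp dependence on $k$ in Proposition \ref{several}.

\section*{Appendix}

\subsection*{A1\quad Proof of Proposition \ref{exact}}

Both Cauchy constructions rest on the following lemma.

\begin{lemma}\label{ratio}
Let $|a|\le1$ and $Q=(\omega_1+a)/\omega_0$.
\begin{enumerate}
\item[(a)] If $(\omega_0,\omega_1)$ is uniform on the unit circle, then $Q$ is standard Cauchy.
\item[(b)] If $(\omega_0,\omega_1)$ is uniform on the unit disc, then $Q$ has density
\[
\frac{1-a^2}{\pi(1+y^2)}+\frac{2a^2y^2}{\pi(1+y^2)^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The event $y_1<Q<y_2$ is a pair of opposite sectors with vertex $(0,-a)$ and opening $\arctan y_2-\arctan y_1$. The vertex lies in the closed disc. By the theorem on the angle between intersecting chords, the sectors cut out arcs whose total length is twice the opening.

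(b) The density at $y$ is $\pi^{-1}\int|t|\,1\{t^2+(yt-a)^2\le1\}\,dt$. The range of integration lies between the roots $t_-\le0\le t_+$ of $(1+y^2)t^2-2ayt+a^2-1$. The density is therefore $\{(t_++t_-)^2-2t_+t_-\}/(2\pi)$, which is the stated expression.
\end{proof}

Multiplication by the independent variable $S_0$ preserves mixture weights, equalities between projected laws and logarithmic moments. Here and in A2 we may therefore assume that $F$ is Cauchy. We may also assume $p=4$, since the cases $p=2,3$ follow by adding coordinates and then discarding them.

Let $\omega=(\omega_0,\omega_1,\omega_3,\omega_4)$ be uniform on the unit sphere of $\R^4$. For a finite signed measure $m$ on $\R$, let $T(m)$ be the image of the product of $m$ and the law of $\omega$ under
\[
(\rho,\omega)\longmapsto\frac1{\omega_0}\big(\omega_1,\ \rho/\tau,\ \sqrt{\lambda_3}\,\omega_3,\ \sqrt{\lambda_4}\,\omega_4\big).
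\]
The map $T$ is linear and preserves positivity and total mass. Each $T(m)$ is centrally symmetric.

The distribution $F$ is the law of $\Sigma^{1/2}Z/Z_0$. Divide the numerator and denominator by $N=|(Z_0,Z_1,Z_3,Z_4)|$. The vector $(Z_0,Z_1,Z_3,Z_4)/N$ is uniform on the sphere and independent of $\rho=\tau\sqrt{\lambda_2}Z_2/N$. With $\kappa=\lambda_2\tau^2$ and $\kappa'=\lambda'\tau^2$, this gives
\[
F=T(f_\kappa),\qquad F'=T(f_{\kappa'}),\qquad
f_\kappa(\rho)=\frac{3\kappa^2}{4(\kappa+\rho^2)^{5/2}}.
\]

Let $u$ be a unit vector with $|u_2|\le\tau|u_1|$. Put $b=(u_1^2+\lambda_3u_3^2+\lambda_4u_4^2)^{1/2}$ and $s=u_2/(\tau b)$, so that $|s|\le1$. Given $\rho$, the projection onto $u$ has the law of $b(\omega_1+s\rho)/\omega_0$, by rotation invariance. Two coordinates of a uniform point on the sphere of $\R^4$ are uniform on the disc. By Lemma \ref{ratio}(b), this conditional law is an affine function of $\rho^2$ on $|\rho|\le1$. Consequently
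\begin{equation}\label{null}
T(m)_u=0\quad\text{if $m$ is supported in $[-1,1]$ and }\int dm=\int\rho^2\,dm=0 .
\end{equation}

Let $\alpha=\sqrt{(1+\kappa)/(1+\kappa')}$ and $h=f_{\kappa'}-\alpha f_\kappa$. For $|\rho|\ge1$ the quantity
\[
\sqrt{1+\kappa}\,f_\kappa(\rho)=\frac34\Big(\frac{1+\kappa}{\rho^2+\kappa}\Big)^{1/2}\Big(\frac\kappa{\rho^2+\kappa}\Big)^2
\]
increases with $\kappa$. Hence $h\ge0$ outside $[-1,1]$. On that interval, direct integration gives
\[
\int_{-1}^1(1-\rho^2)f_\kappa\,d\rho=\frac1{\sqrt{1+\kappa}},\qquad
\int_{-1}^1\rho^2f_\kappa\,d\rho=\frac\kappa{2(1+\kappa)^{3/2}}.
\]
By the choice of $\alpha$, it follows that
\[
\int_{-1}^1h\,d\rho=\int_{-1}^1\rho^2h\,d\rho
=\frac1{2\sqrt{1+\kappa'}}\Big(\frac{\kappa'}{1+\kappa'}-\frac\kappa{1+\kappa}\Big)=:m_0>0 .
\]

We replace the part of $h$ on $[-1,1]$, which may take negative values, by two atoms with the same mass and second moment:
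\[
m=h\,1_{\{|\rho|>1\}}\,d\rho+\frac{m_0}2(\delta_{-1}+\delta_1).
\]
This is a positive measure of mass $1-\alpha$, and $1-\alpha\le\epsilon$ by \eqref{budget}. The measure $T(m)$ has a finite logarithmic moment, because $m$ has one and $\E|\log|\omega_0||<\infty$. So $G=\alpha F+T(m)$ belongs to $\V_\epsilon$. Finally $G-F'=T(m-h)$, and \eqref{null} gives $G_u=F'_u$. \qed

\subsection*{A2\quad Proof of Proposition \ref{asym}}

Put $d=p-1$, $\Lambda=\diag(\lambda_2,\dots,\lambda_p)$, $\Lambda'=\Lambda+D$ and $\tau^2=c\epsilon$. Now let $(\omega_0,\omega_1)$ be uniform on the circle. For a finite signed measure $m$ on $\R^d$, define $T(m)$ through the map $(\rho,\omega)\mapsto(\omega_1,\rho)/\omega_0$. Dividing by $|(Z_0,Z_1)|$ as in A1, we obtain $F=T(f_\Lambda)$ and $F'=T(f_{\Lambda'})$, where
\[
f_A(\rho)=c_d(\det A)^{-1/2}(1+\rho^TA^{-1}\rho)^{-(d+2)/2}
\]
and $c_d$ is a normalizing constant.

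A direction with $\tan\angle(u)\le\tau$ has the form $u=u_1(1,s)$ with $|s|\le\tau$. The corresponding projection is $u_1(\omega_1+s^T\rho)/\omega_0$. By Lemma \ref{ratio}(a) and symmetry, its law given $\rho$ depends on $\rho$ only through $\max(1,|s^T\rho|)$. Hence $T(m)_u$ is determined by the total mass of $m$ and the numbers
\begin{equation}\label{tails}
m\{\rho:|s^T\rho|>t\},\qquad t\ge1 .
\end{equation}
All the sets in \eqref{tails} lie in $\Omega=\{|\rho|>1/\tau\}$.

For positive definite $A$, let $q_A(\rho)=c_d(\det A)^{-1/2}(\rho^TA^{-1}\rho)^{-(d+2)/2}$. Then $f_A=q_A+O(|\rho|^{-d-4})$ at infinity, and $L^{d+2}f_A(L\rho)\uparrow q_A(\rho)$ as $L\to\infty$. Under $f_A$, the event $|s^T\rho|>t$ has probability $1-t(t^2+s^TAs)^{-1/2}$. Monotone convergence gives the first of the identities
\begin{equation}\label{qint}
\int_{|s^T\rho|>t}q_A=\frac{s^TAs}{2t^2},\qquad\int_\Omega q_A=\frac{\tau^2}2\tr A .
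\end{equation}
In polar coordinates, the first identity says that $\int_{|e|=1}(s^Te)^2q_A(e)\,de=s^TAs$. Summing over an orthonormal basis gives the second.

The first integral in \eqref{qint} is linear in $A$. So $q_\Lambda+q_D-q_{\Lambda'}$ has integral zero over each set in \eqref{tails}, and we may add it to restore positivity. On $\Omega$ define
\[
h=f_{\Lambda'}-(1-\epsilon)f_\Lambda+(q_\Lambda+q_D-q_{\Lambda'})
=q_D+\epsilon f_\Lambda+O(|\rho|^{-d-4}),
\]
where the implied constant does not depend on $\epsilon$. Since $q_D$ is at least a positive multiple of $|\rho|^{-d-2}$, we have $h\ge0$ on $\Omega$ for small $\epsilon$. Also, for small $\epsilon$,
\[
\int_\Omega h=\frac{c\epsilon}2\tr D+O(\epsilon^2)<\epsilon .
\]
Thus $m=h1_\Omega\,d\rho+(\epsilon-\int_\Omega h)\delta_0$ is a positive measure of mass $\epsilon$ with a finite logarithmic moment. It has the same mass and the same values \eqref{tails} as $f_{\Lambda'}-(1-\epsilon)f_\Lambda$. The distribution $G=(1-\epsilon)F+T(m)$ therefore has the required projections. \qed

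\subsection*{A3\quad Proof of Proposition \ref{upper}}

For a unit vector $u$ write $q=1/\sigma(u)$, so that $1\le q\le\lambda_p^{-1/2}$. Since $\sigma(u)^2\le1-\gamma\sin^2\angle(u)$,
\begin{equation}\label{qangle}
\gamma\sin^2\angle(u)\le1-q^{-2}\le2(q-1).
\end{equation}

\begin{lemma}\label{loglemma}
Let $M$ be positive definite and $\|v\|_x^2=v^TMv+(v^Tx)^2$. Let $H$ be a probability measure with a finite logarithmic moment, let $0<\delta<1$, and put
\[
f(v)=(1-\delta)\log\sigma(v)+\delta\int\log\|v\|_x\,dH(x)-\log|v|\qquad(v\ne0).
\]
If $\Delta\ge0$ and the unit vector $u$ satisfies $f(u)\ge\sup f-\Delta$, then
\begin{equation}\label{key}
(1-\delta)\arsinh(tq)\le\arsinh t+\Delta\qquad\text{for all }t>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $C$ be standard Cauchy. The Poisson formula gives $\E\log|C-\zeta|=\log|\zeta+i|$ for $\operatorname{Im}\zeta\ge0$. By the symmetry of $C$,
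\[
\E\log|\zeta^2-C^2|=\log(|\zeta|^2+1+2\operatorname{Im}\zeta).
\]
Let $a,b$ be linearly independent vectors, and let $\|\cdot\|$ be any norm given by an inner product. Identify the span of $a$ and $b$ isometrically with $\mathbb C$, and take $\zeta^2=a/b$. Since $(2\operatorname{Im}\zeta)^2=(|\zeta|^2+1)^2-|\zeta^2+1|^2$, we obtain
\begin{equation}\label{mean}
\E\log\|a-C^2b\|-\log\|a+b\|=\arcosh\frac{\|a\|+\|b\|}{\|a+b\|}\ge0 .
\end{equation}

If $u=\pm e_1$, then $q=1$ and \eqref{key} is trivial. Otherwise write $u=u_1e_1+u_\perp$, let $r=\sqrt{u_1^2+t^2}$, and put
\[
a=\frac{r+u_1}{2r}(u_\perp+re_1),\qquad b=\frac{r-u_1}{2r}(u_\perp-re_1).
\]
Then $a+b=u$. For a norm in which $e_1$ and $u_\perp$ are orthogonal, $(\|a\|+\|b\|)^2=\|u\|^2+t^2\|e_1\|^2$. So \eqref{mean} equals $\arsinh(tq)$ for the norm $\sigma$ and $\arsinh t$ for the Euclidean norm. It is nonnegative for each $\|\cdot\|_x$. The logarithmic moment of $H$ justifies Fubini's theorem, and
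\[
\Delta\ge\E f(a-C^2b)-f(u)\ge(1-\delta)\arsinh(tq)-\arsinh t .\qedhere
\]
\end{proof}

The function $f$ is homogeneous of degree zero, so its supremum may be taken over unit vectors. For both families of indices the objective is upper semicontinuous on the sphere, so maximizers exist.

\medskip\noindent\emph{Part (a).} For unit $v$,
\[
0\le\Psi_\eta(F_v)-\log\sigma(v)-\E\log|Y|\le\Delta_\eta:=\frac12\E\log\Big(1+\frac{\eta^2}{\lambda_pY^2}\Big),
\]
and $\Delta_\eta\to0$ by dominated convergence. Every maximizer, for every $G\in\V_\epsilon$, therefore satisfies the hypothesis of Lemma \ref{loglemma} with $M=\eta^2I$, $\delta=\epsilon$ and $\Delta=\Delta_\eta$.

Let $\bar q$ be the limit superior, as $\eta\to0$, of the supremum of $q$ over these maximizers. Then $(1-\epsilon)\arsinh(t\bar q)\le\arsinh t$ for all $t>0$. Letting $t\to0$ gives $\bar q\le1/(1-\epsilon)$, and \eqref{qangle} completes the proof.

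\medskip\noindent\emph{Part (b).} We first show that refitting the location and scale after contamination changes the index by only $o(\epsilon)$. Let $\ell(\mu,s)=\E\varrho(Y;\mu,s)$, and put
\[
L=\log\max(1,|\mu|,s),\qquad K=2L-\log s .
\]
Then $K\ge\max(L,|\log s|)$, so $K$ has compact sublevel sets. Below, $c_1,c_2,c_3$ depend only on $\nu$ and the law of $Y$.

The quantity $\E\log|Y-\mu-is|$ has three lower bounds. It is at least $\log s$. It is at least $\E\log|Y|$, because $Y$ is symmetric and unimodal. For $\mu\ne0$ it is at least $\log|\mu|-c_1$, because the density of $Y/\mu$ is at most one on $[1/2,\infty)$. Together these give
\[
\ell(\mu,s)\ge(1+\nu)L-\nu\log s-c_2\ge\min(1,\nu)K-c_2 .
\]
For fixed $s$, the unique minimum of $\ell$ is at $\mu=0$, since the density of $Y$ decreases strictly in $|y|$. Also $\ell(0,s)$ is strictly convex in $\log s$. So the continuous function $\ell$ has a unique minimizer $(0,s_*)$.

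Put
\[
W(\mu,s)=\sup_y|\varrho(y;\mu,s)-\varrho(y;0,s_*)| .
\]
For real $y$ and $\zeta,\zeta'$ in the upper half-plane, $|y-\zeta|/|y-\zeta'|\le1+|\zeta-\zeta'|/\operatorname{Im}\zeta'$. Applying this to $\mu+is$ and $is_*$ in both orders shows that $W\le c_3(1+K)$, and that $W\to0$ at $(0,s_*)$.

It follows that, outside any neighbourhood $\mathcal N$ of $(0,s_*)$, the difference $\ell-\ell(0,s_*)$ is at least a positive multiple of $W$. For small $\epsilon$ we thus have, for all $(\mu,s)$,
\[
(1-\epsilon)\{\ell(\mu,s)-\ell(0,s_*)\}-\epsilon W(\mu,s)\ge-\epsilon\sup_{\mathcal N}W .
\]
Since $\mathcal N$ is arbitrary, $(0,s_*)$ attains the infimum defining $\Phi_\nu$ to within $o(\epsilon)$, uniformly over $\epsilon$-contaminations of the law of $Y$.

Rescaling by $\sigma(v)$, we obtain, uniformly in unit $v$ and in $G=(1-\epsilon)F+\epsilon H\in\V_\epsilon$,
\[
\Phi_\nu(G_v)=\int\varrho\big(y;0,s_*\sigma(v)\big)\,dG_v(y)+o(\epsilon)=f(v)+\text{const}+o(\epsilon).
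\]
Here $f$ is the function of Lemma \ref{loglemma} with $M=s_*^2\Sigma$ and $\delta=(1+\nu)\epsilon$, and the constant does not depend on $v$. Every maximizer therefore satisfies \eqref{key} with $\Delta=o(\epsilon)$. Since $\arsinh(tq)-\arsinh t\ge t(q-1)(1+t^2/\lambda_p)^{-1/2}$ and $\arsinh t\le t$,
\[
(1-\delta)(q-1)\le(1+t^2/\lambda_p)^{1/2}(\delta+\Delta/t).
\]
Divide by $\epsilon$, let $\epsilon\to0$ and then $t\to0$, and apply \eqref{qangle}. \qed

\subsection*{A4\quad Proof of Proposition \ref{several}}

Write $\hat m(\xi)=\int e^{i\xi^Tx}\,dm(x)$, and $\|m\|$ for the total variation norm. Let $P_\beta$ be the law of $(Z,\beta Z_k)$ on $\R^{k+1}$, where now $Z\sim N_k(0,I)$.

\begin{lemma}\label{odd}
Let $\tau>0$ and $r=\tau|\beta|<1$. There is a real signed measure $m$ on $\R^{k+1}$, odd in the last coordinate, such that $\|m\|\le7\sqrt k\,r/(1-r)$, $\int|x|^{1/2}\,d|m|<\infty$, and
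\[
\hat m(\xi,w)=\tfrac12\{\hat P_\beta(\xi,w)-\hat P_{-\beta}(\xi,w)\}\qquad\text{whenever }|w|\le\tau|\xi| .
\]
\end{lemma}

\begin{proof}
Let $\phi$ be the density of $Z$. We first split $z_k\phi$ into pieces with bounded spectrum. The functions $g=\sqrt\phi$ and $h=z_k\sqrt\phi$ have unit $L^2$ norm, and $gh=z_k\phi$. Under the probability densities proportional to $|\hat g|^2$ and $|\hat h|^2$, the variable $2|\xi|$ has the $\chi_k$ and $\chi_{k+2}$ distributions respectively. By Gaussian concentration, in both cases it exceeds $\sqrt{k+2}+t$ with probability at most $e^{-t^2/2}$.

For $j\ge0$ put $L_j=\sqrt{k+2}+7/2+j$. Take the radial cutoff that equals one for $2|\xi|\le L_j-1/2$, vanishes for $2|\xi|\ge L_j$, and is linear in $|\xi|$ in between. Multiply $\hat g$ and $\hat h$ by it to obtain real functions $g_j$ and $h_j$. Let
\[
\psi_0=g_0h_0,\qquad\psi_j=(g_j-g_{j-1})h_j+g_{j-1}(h_j-h_{j-1})\quad(j\ge1).
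\]
Then $\sum_j\psi_j=z_k\phi$ in $L^1$, and $\hat\psi_j$ vanishes for $|\xi|>L_j$.

For $j\ge1$, both $\|g_j-g_{j-1}\|_2$ and $\|h_j-h_{j-1}\|_2$ are at most $e^{-(j+2)^2/4}$. The Cauchy--Schwarz inequality gives $\|\psi_0\|_1\le1$ and $\|\psi_j\|_1\le2e^{-(j+2)^2/4}$. Hence
\begin{equation}\label{sum}
\sum_jL_j\|\psi_j\|_1\le1.26\,(\sqrt{k+2}+3.5)+0.3\le7\sqrt k .
\end{equation}
The cutoffs are uniformly Lipschitz, so $|z|g_j$ and $|z|h_j$ are bounded in $L^2$ by Plancherel's theorem. The same argument then gives $\int|z||\psi_j|\,dz=O(e^{-j^2/4})$.

For $M>0$, the measure
\[
b_M=\frac M{\pi^2}\sum_{l\in\mathbb Z}\frac{(-1)^l}{(l+1/2)^2}\,\delta_{(l+1/2)\pi/M}
\]
has norm $M$, and $\int|y|^{1/2}\,d|b_M|$ is a finite constant times $M^{1/2}$. The Fourier series of the triangular wave shows that $\hat b_M(w)=iw$ for $|w|\le M$.

Now
\[
\tfrac12(\hat P_\beta-\hat P_{-\beta})(\xi,w)=\frac12\int_{-\beta}^\beta\sum_jiw\,\hat\psi_j(\xi+twe_k)\,dt .
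\]
If $|w|\le\tau|\xi|$ and the $j$th term is nonzero, then $|w|\le\tau L_j+r|w|$, that is, $|w|\le M_j:=\tau L_j/(1-r)$. On the cone we may therefore replace $iw$ by $\hat b_{M_j}(w)$ in that term.

Let $\psi_{j,t}$ be the image of $\psi_j\,dz$ under $z\mapsto(z,tz_k)$. The measure
\[
\frac12\int_{-\beta}^\beta\sum_j\psi_{j,t}*(\delta_0\otimes b_{M_j})\,dt
\]
has the required transform on the cone. Its norm is at most $|\beta|\sum_jM_j\|\psi_j\|_1$, which gives the stated bound by \eqref{sum}. Its absolute moment of order $1/2$ is finite by the estimates above. The required transform is odd in $w$, so we may take $m$ to be the odd part of this measure.
\end{proof}

\noindent\emph{Lower bound.} Define $\theta\in(0,\pi/4)$ by $\sin^2\theta=\epsilon/(2\epsilon+14\sqrt k\,\gamma_k)$, and put
\[
\tau=\tan2\theta,\qquad v=e_k\cos\theta+e_{k+1}\sin\theta,\qquad n=-e_k\sin\theta+e_{k+1}\cos\theta .
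\]
Write vectors as $(\xi,w,\xi'')$ in the orthonormal basis $(e_1,\dots,e_{k-1},v;\ n;\ e_{k+2},\dots,e_p)$. The reflection $R=I-2nn^T$ changes the sign of $w$. It suffices to find $G\in\V_\epsilon$ such that
\begin{equation}\label{sym}
\hat G(\xi,w,\xi'')=\hat G(\xi,-w,\xi'')\qquad\text{whenever }|w|\le\tau|\xi| .
\end{equation}

To see this, recall that the largest principal angle is a metric, and let $U$ be a maximizer with $\angle(U)<\theta$. Its span is within $2\theta$ of $\operatorname{span}(e_1,\dots,e_{k-1},v)$, and so lies in the cone in \eqref{sym}. Hence $G_{RU}=G_U$, and $RU$ is a maximizer. The angle between $RE_k$ and $E_k$ is $2\theta$, so $\angle(RU)\ge2\theta-\angle(U)>\theta$.

Property \eqref{sym} survives multiplication by $S$, so we may assume that $F$ is normal. Put $a=v^T\Sigma v$ and $\beta=n^T\Sigma v/a$. Then $\lambda_k\cos^2\theta\le a\le\lambda_k$ and $|\beta|\le\gamma_k\tan\theta$. Thus
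\[
r=\tau|\beta|\le\gamma_k\frac{2\sin^2\theta}{1-2\sin^2\theta}=\frac\epsilon{7\sqrt k}.
\]
Lemma \ref{odd} gives $m$ with $\|m\|\le\epsilon/(1-\epsilon)$. Since $m$ has total mass zero,
\[
Q=\frac{P_\beta+|m|-m}{1+\|m\|}
\]
is a probability measure. It satisfies $Q\ge(1-\epsilon)P_\beta$ and has a finite logarithmic moment. On the cone $|w|\le\tau|\xi|$, its transform is proportional to $\frac12(\hat P_\beta+\hat P_{-\beta})+\widehat{|m|}$, which is even in $w$.

In the new basis, $F$ is obtained from $P_\beta$ in two steps. First multiply the $k+1$ coordinates by $\sqrt{\lambda_1},\dots,\sqrt{\lambda_{k-1}},\sqrt a,\sqrt a$. Then add independent centred normal variables in the directions $n,e_{k+2},\dots,e_p$. Let $G$ be the result of applying the same steps to $Q$, so that $G\in\V_\epsilon$. On the frequency side, the first step maps the cone into itself, because $\lambda_j\ge a$ for $j<k$. The second multiplies the transform by a function that is even in $w$. This proves \eqref{sym}.

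\medskip\noindent\emph{Upper bound.} Take $\Phi(P)=-\operatorname{vol}\{b\in\R^k:\med_P|b^Ty|\le1\}$. For $G\in\V_\epsilon$ and $v\ne0$, the distribution function of $|v^TX|$ is strictly increasing on $[0,\infty)$. Its median is therefore unique and continuous in $v$, so $\Phi(G_U)$ is continuous in $U$ and has a maximizer.

Comparing a maximizer $U$ with $(e_1,\dots,e_k)$ and using \eqref{median}, we get
\[
\det(U^T\Sigma U)\ge(a_-/a_+)^{2k}\lambda_1\cdots\lambda_k .
\]
By the Cauchy--Binet formula, the left side is a weighted average of the products $\prod_{j\in J}\lambda_j$ over sets $J$ of size $k$. The weight of $\{1,\dots,k\}$ is the product of the squared cosines of the principal angles, which is at most $\cos^2\angle(U)$. Every other product is at most $(1-\gamma_k)\lambda_1\cdots\lambda_k$. Hence
\[
\det(U^T\Sigma U)\le\{1-\gamma_k\sin^2\angle(U)\}\,\lambda_1\cdots\lambda_k ,
\]
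and the upper bound follows. \qed

\begin{thebibliography}{99}
\bibitem{} B\'elisle, C., Mass\'e, J.-C. and Ransford, T. (1997). When is a probability measure determined by infinitely many projections? \emph{Ann. Probab.} 25, 767--786.
\bibitem{} Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.
\bibitem{} Bolton, R. J. and Krzanowski, W. J. (1999). A characterization of principal components for projection pursuit. \emph{Amer. Statist.} 53, 108--109.
\bibitem{} Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.
\bibitem{} Croux, C. and Ruiz-Gazen, A. (2005). High breakdown estimators for principal components: the projection-pursuit approach revisited. \emph{J. Multivariate Anal.} 95, 206--226.
\bibitem{} Fayomi, A., Pantazis, Y., Tsagris, M. and Wood, A. T. A. (2022). Cauchy robust principal component analysis with applications to high-dimensional data sets. arXiv:2211.03181.
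\bibitem{} Fraiman, R., Moreno, L. and Ransford, T. (2021). Application of the Cram\'er--Wold theorem to testing for invariance under group actions. arXiv:2109.01041.
\bibitem{} He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.} 21, 314--337.
\bibitem{} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\bibitem{} Li, G. and Chen, Z. (1985). Projection-pursuit approach to robust dispersion matrices and principal components: primary theory and Monte Carlo. \emph{J. Amer. Statist. Assoc.} 80, 759--766.
\bibitem{} Locantore, N., Marron, J. S., Simpson, D. G., Tripoli, N., Zhang, J. T. and Cohen, K. L. (1999). Robust principal component analysis for functional data. \emph{Test} 8, 1--73.
\bibitem{} Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? \emph{Constr. Approx.} 1, 71--91.
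\bibitem{} Pitman, E. J. G. and Williams, E. J. (1967). Cauchy-distributed functions of Cauchy variates. \emph{Ann. Math. Statist.} 38, 916--918.
\bibitem{} Yohai, V. J. and Zamar, R. H. (1993). A minimax-bias property of the least $\alpha$-quantile estimates. \emph{Ann. Statist.} 21, 1824--1842.
\bibitem{} Zamar, R. H. (1992). Bias robust estimation in orthogonal regression. \emph{Ann. Statist.} 20, 1875--1888.
\end{thebibliography}

\end{document}
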